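# Sparse Sampling Without a Union Bound: A Short Proof of Near-Optimal Planning in Large Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kearns, Mansour and Ng that a generative model suffices for near-optimal planning in any discounted Markov decision process, at a per-state cost independent of the number of states. We show that the *mean* value of the sampled look-ahead tree nearly solves both the Bellman optimality equation and the Bellman equation of the planner's own policy. A telescoping sum then finishes the proof. The argument applies to the original algorithm and permits a narrower tree. A small variant gives the theorem's earliest form, in which the width parameter does not depend on the number of actions.

## 1 Introduction

Sparse sampling [KMN98, KMN02] is a basic method for planning in a Markov decision process (MDP) that is too large to write down. To act at a state, it samples a few successors for each action, recurses to a fixed depth, and takes the action that looks best. Kearns, Mansour and Ng proved that the resulting policy is near-optimal for a tree whose size is independent of the state space.

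Their proof has four parts. A tail bound controls the sampling error at one node. An induction with a union bound shows that all the estimates in the tree are good at once. An implicit inequality is then solved for the width, since widening the tree also enlarges the union. Finally, an extension of a result of Singh and Yee [SY94] turns actions that are probably nearly greedy into a good policy. The simplest later exposition we know [Sze21] has the same outline. We ask here whether one needs to control the estimates inside the tree at all.

One does not. Let $v(s)$ be the expected value computed by a tree rooted at $s$. Our proof consists of three observations:

- Removing the last level of the tree barely changes $v$.
- At the root, each action's estimate is an average of independent bounded variables. It is therefore close to *its own mean*, however inaccurate the subtrees may be.
- These two facts and a telescoping sum show that no policy earns much more than $v$, and that the planner does not earn much less.

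There are no failure events and no implicit inequality. The proof never compares an estimate with $Q^*$, and it does not use the existence of an optimal policy.

The ingredients have antecedents. The closest work we know is that of Chang, Fu, Hu and Marcus [CFHM05], who run a bandit algorithm at each node and bound the bias of the resulting value estimate. The upward bias of a sampled tree was observed by Broadie and Glasserman [BG97]. Bias and variance are handled separately in [GVM16], and mean-square analyses of recursive estimators, including faster multilevel ones, appear in [BJKK23, MRZ25]. These analyses bound the error of a value estimate, from which a guarantee on the policy must then be deduced. For exact look-ahead, comparing consecutive horizons is a classical device [HL90], and our telescoping identity is the one behind reward shaping and the performance difference lemma [NHR99, KL02]. Our contribution is to apply these two devices to the mean of the random tree, which bounds the planner's return directly.

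Section 2 fixes notation, and Section 3 states the results and describes the algorithm. Appendix A gives the proof for every case that the original argument reaches. Appendix B gives a variant for extremely large action sets, which the statement in [KMN98] includes but its proof does not.

## 2 Preliminaries

**Definition 1** *An **MDP** has a possibly infinite state set $S$ and $k$ actions. Taking action $a$ at state $s$ pays a reward $R_{sa}\in[-R_{\max},R_{\max}]$ and leads to a state drawn from a distribution $P_{sa}$.*

**Definition 2** *A **generative model** answers a query $(s,a)$ with $R_{sa}$ and a fresh, independent sample from $P_{sa}$.*

Rewards, transitions and policies are assumed measurable. As in [KMN98], a query, an arithmetic operation and the handling of a state each cost unit time.

Fix a discount factor $\gamma\in[0,1)$ and put $V_{\max}=R_{\max}/(1-\gamma)$. If a possibly stochastic policy $\pi$ generates the trajectory $s_0=s,a_0,s_1,a_1,\dots$, its **value** is
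$$V^\pi(s)=\mathbf E\sum_{t\ge0}\gamma^tR_{s_ta_t}.$$
We set $V^*(s)=\sup_\pi V^\pi(s)$. A randomized algorithm $\mathcal A$ that maps a state $s$ to an action $\mathcal A(s)$, and is run afresh at each step, is a policy with value $V^{\mathcal A}$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the supremum norm.

The only result we quote is **Hoeffding's lemma** [Hoe63]: if $X$ has mean zero and lies in an interval of length $2b$, then $\mathbf E\,e^{tX}\le e^{t^2b^2/2}$ for all real $t$.

## 3 Planning with a Sampled Look-Ahead Tree

### 3.1 The Algorithm and Its Guarantee

Our goal is Theorem 1 of [KMN98], with the depth rounded up to an integer as in [KMN02].

**Theorem 1** *Given $\varepsilon>0$, let*
$$\lambda=\frac{\varepsilon(1-\gamma)^2}{4},\qquad H=\Big\lceil\log_\gamma\frac{\lambda}{V_{\max}}\Big\rceil,\qquad C=\frac{V_{\max}^2}{\lambda^2}\Big(2H\log\frac{HV_{\max}^2}{\lambda^2}+\log\frac{R_{\max}}{\lambda}\Big).$$
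*Some randomized algorithm $\mathcal A$, which sees the MDP only through a generative model, has the following properties in every MDP.*

- *(Efficiency) It chooses an action at any state in time $O((kC)^H)$. For constant $R_{\max}$ this is*
$$\Big(\frac{k}{\varepsilon(1-\gamma)}\Big)^{O\left(\frac1{1-\gamma}\log\frac1{\varepsilon(1-\gamma)}\right)}.$$
- *(Near-Optimality) $|V^{\mathcal A}(s)-V^*(s)|\le\varepsilon$ for every $s\in S$.*

The journal version [KMN02] has an extra factor $k$ inside the first logarithm in $C$, so it follows from the form above.

Figure 1 shows the algorithm of Kearns, Mansour and Ng, with depth $n$ and width $m$.

> **A level-$h$ draw for $(s,a)$.** Query the model at $(s,a)$ to obtain $s'$. Return $R_{sa}+\gamma\hat V_{h-1}(s')$, using a fresh recursive call.
>
> **Computing $\hat V_h(s)$.** If $h=0$, return $0$. Otherwise, for each action $a$, let $\hat Q_h(s,a)$ be the average of $m$ independent level-$h$ draws for $(s,a)$. Return $\max_a\hat Q_h(s,a)$.
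>
> **Choosing $\mathcal A(s)$.** Compute $\hat V_n(s)$, and output the first action that attains the maximum.

*Figure 1: Sparse sampling with depth $n$ and width $m$.*

We prove an explicit bound for every choice of the two parameters.

**Theorem 2** *For all integers $n,m\ge1$ and all $s\in S$, the algorithm of Figure 1 satisfies*
$$0\le V^*(s)-V^{\mathcal A}(s)\le 2\gamma^nV_{\max}+\frac{\gamma V_{\max}}{1-\gamma}\sqrt{\frac{2\log k}{m}}.$$

For intuition, think of $v(s)=\mathbf E\,\hat V_n(s)$ as the return that the planner promises at $s$. Take one step, collect the reward, and accept the promise at the next state. No action beats the original promise by much, because the mean of a maximum is at least each of the means. The planner's own action nearly keeps the promise, because it falls short essentially only by the luck that made it look best at the root. Summing these one-step discrepancies over time gives the theorem.

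### 3.2 Remarks on the Width

By Theorem 2, for $k\ge2$ and $\varepsilon<2V_{\max}$ it suffices to take
$$n=\Big\lceil\log_\gamma\frac{\varepsilon}{4V_{\max}}\Big\rceil,\qquad m=\Big\lceil\frac{8R_{\max}^2\log k}{\varepsilon^2(1-\gamma)^4}\Big\rceil.$$
In comparison, $C\ge 32HR_{\max}^2/(\varepsilon^2(1-\gamma)^6)$. For fixed $k$, the shorter proof thus saves a factor of order at least $H/(1-\gamma)^2$ in the width. It does rely on independent subtrees, and we make no claim about implementations that merge repeated states.

Some dependence of the width on $k$ is necessary in Figure 1. Take $\gamma=1/2$, and fix $n\ge3$ and $m$. Let one action pay $1/2$ and lead to an absorbing state paying $0$. Let every other action pay $0$ and lead, with equal probabilities, to an absorbing state paying $+1$ or one paying $-1$. As $k\to\infty$, with probability tending to one, some inferior action sees only the $+1$ state and gets an estimate of at least $3/4$. The planner's loss therefore tends to $1/2$.

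The proof in [KMN98] obtains a width free of $k$ by putting $k=2$ when it solves for $C$. Its failure bound $(kC)^He^{-\lambda^2C/V_{\max}^2}$ is vacuous unless
$$C\ge (V_{\max}/\lambda)^2\log k. \tag{1}$$
The width in [KMN02] always satisfies (1). Under (1), Theorem 1 follows at once from Theorem 2, with the original algorithm and parameters. Appendix B removes the condition by replacing the maximum in Figure 1 with a knockout tournament.

## References

[BG97] M. Broadie and P. Glasserman. Pricing American-style securities using simulation. *Journal of Economic Dynamics and Control*, 21:1323–1352, 1997.

[BJKK23] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

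[CFHM05] H. S. Chang, M. C. Fu, J. Hu, and S. I. Marcus. An adaptive sampling algorithm for solving Markov decision processes. *Operations Research*, 53:126–139, 2005.

[EMM02] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *Proceedings of COLT*, 2002.

[FOPS17] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. In *Proceedings of ICML*, 2017.

[FRPU94] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23:1001–1018, 1994.

[GVM16] J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *Advances in Neural Information Processing Systems 29*, 2016.

[HL90] O. Hernández-Lerma and J. B. Lasserre. Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Transactions on Automatic Control*, 35:1118–1124, 1990.

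[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[KL02] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*, 2002.

[KMN98] M. Kearns, Y. Mansour, and A. Y. Ng. Sparse sampling methods for planning and learning in large and partially observable Markov decision processes. Draft, November 1998.

[KMN02] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[MRZ25] M. Meunier, C. Reisinger, and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.

[NHR99] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of ICML*, 1999.

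[SY94] S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

[Sze21] C. Szepesvári. *Theoretical Foundations of Reinforcement Learning*, lectures on online planning. Course notes, University of Alberta, 2021.

## Appendix A: The Proof

We begin with the telescoping sum.

**Lemma 3** *Let $v:S\to\mathbb R$ be bounded and measurable, and let $q(s,a)=R_{sa}+\gamma\,\mathbf E_{s'\sim P_{sa}}v(s')$. Suppose that for every $s$,*
$$\max_a q(s,a)-\alpha\;\le\; v(s)\;\le\;\mathbf E\,q(s,\mathcal A(s))+\beta .$$
*Then $0\le V^*(s)-V^{\mathcal A}(s)\le(\alpha+\beta)/(1-\gamma)$ for every $s$.*

**Proof:** Along the trajectory of any policy $\pi$ from $s$,
$$\sum_{t\ge0}\gamma^t\,\mathbf E\big[q(s_t,a_t)-v(s_t)\big]=\sum_{t\ge0}\gamma^t\,\mathbf E\big[R_{s_ta_t}+\gamma v(s_{t+1})-v(s_t)\big]=V^\pi(s)-v(s).$$
Each expectation on the left is at most $\alpha$, so $V^*\le v+\alpha/(1-\gamma)$. When $\pi=\mathcal A$, each is at least $-\beta$, so $V^{\mathcal A}\ge v-\beta/(1-\gamma)$. Finally, $V^{\mathcal A}\le V^*$ by definition. $\square$

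**Proof of Theorem 2:** Since $R_{\max}+\gamma V_{\max}=V_{\max}$, all draws and estimates lie in $[-V_{\max},V_{\max}]$. Define
$$v_h(s)=\mathbf E\,\hat V_h(s),\qquad q_h(s,a)=R_{sa}+\gamma\,\mathbf E_{s'\sim P_{sa}}v_{h-1}(s'), \tag{2}$$
so that $q_h(s,a)$ is the mean of a level-$h$ draw.

*The last level.* Deleting the last level of a random depth-$n$ tree leaves a random depth-$(n-1)$ tree. The deletion replaces each value $\hat V_1$ by $0$, a change of at most $R_{\max}$. Averages and maxima do not increase the largest change, and each of the $n-1$ levels above multiplies it by $\gamma$. Taking expectations gives $\|v_n-v_{n-1}\|\le\gamma^{n-1}R_{\max}$, and so
$$\|q_{n+1}-q_n\|\le d:=\gamma^nR_{\max}. \tag{3}$$

*The root.* The error $Z_a=\hat Q_n(s,a)-q_n(s,a)$ is an average of $m$ independent mean-zero variables, each in an interval of length $2\gamma V_{\max}$. We bound the largest error in the usual way [BLM13]. For $t>0$, Jensen's inequality and Hoeffding's lemma give
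$$\mathbf E\max_aZ_a\le\frac1t\log\sum_a\mathbf E\,e^{tZ_a}\le\frac{\log k}{t}+\frac{t\gamma^2V_{\max}^2}{2m}.$$
The infimum of the right side is $\eta:=\gamma V_{\max}\sqrt{2(\log k)/m}$. Since $v_n(s)=\mathbf E\max_a\hat Q_n(s,a)=\mathbf E\,\hat Q_n(s,\mathcal A(s))$, we obtain
$$\max_aq_n(s,a)\;\le\; v_n(s)\;\le\;\mathbf E\,q_n(s,\mathcal A(s))+\eta. \tag{4}$$

By (3) and (4), Lemma 3 applies to $v=v_n$ and $q=q_{n+1}$, with $\alpha=d$ and $\beta=d+\eta$. It bounds the loss by $(2d+\eta)/(1-\gamma)$, as claimed. $\square$

**Proof of Theorem 1 under (1):** If $k=1$ or $\varepsilon\ge2V_{\max}$, any action will do, and if $\gamma=0$ we take the action of largest reward. Exclude these cases and write $c=(V_{\max}/\lambda)^2$. Then $\lambda<R_{\max}/2$, so the definitions give
$$c>4,\qquad H\ge1,\qquad C\ge2Hc,\qquad \gamma^HV_{\max}\le\lambda. \tag{5}$$

Run Figure 1 with $n=H$ and $m=\lfloor C\rfloor$, which takes time $O((kC)^H)$. By (1) we have $m\ge C/2\ge(c\log k)/2$, so Theorem 2 bounds the loss by
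$$2\lambda+\frac{2\gamma\lambda}{1-\gamma}=\frac{2\lambda}{1-\gamma}\le\varepsilon.$$
The second form of the running time holds because $H\le1+(1-\gamma)^{-1}\log(V_{\max}/\lambda)$ and, for constant $R_{\max}$, both $V_{\max}/\lambda$ and $C$ are polynomially bounded in $1/(\varepsilon(1-\gamma))$. $\square$

## Appendix B: Arbitrarily Many Actions

We now prove Theorem 1 for every $k$, with an absolute constant in the bound $O((kC)^H)$. We exclude the same trivial cases, so that (5) holds. The proof again rests on Lemma 3, and it needs only variances in place of Hoeffding's lemma.

It is known that a near-best action can be selected without paying a factor $\log k$ [EMM02]. We use a knockout tournament with longer matches in later rounds, an idea from [FRPU94, FOPS17], and analyze it in expectation.

**Lemma 4** *Suppose we can draw independently from $k$ distributions on $[-V_{\max},V_{\max}]$ with means $\mu_a$. With at most $520kc-1$ draws we can select an index $w$ such that $\mathbf E\,\mu_w\ge\max_a\mu_a-\lambda$.*

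**Proof:** Let $m=\lceil 9c/2\rceil\le5c$. Repeat some indices so that the number of entrants is a power of two, $K<2k$, and play a knockout tournament. In a match of round $j$, each player gets $j^3m$ fresh draws and the larger average wins, with ties going to the first player. The number of draws is at most
$$\sum_{j\ge1}\frac K{2^j}\cdot2j^3m=52Km\le520kc-1.$$

Condition on the players $a,b$ of a match in round $j$, where $\mu_a\ge\mu_b$. Let $Z$ be the error of $b$'s average minus the error of $a$'s. Player $b$ can win only if $Z\ge\mu_a-\mu_b$, so the winner's mean is at least $\mu_a-\max(Z,0)$. Since $\mathbf EZ=0$,
$$\mathbf E\max(Z,0)=\tfrac12\mathbf E|Z|\le\tfrac12\sqrt{\operatorname{Var}Z}\le V_{\max}/\sqrt{2j^3m}.$$
Now follow the matches on the path from a best entrant's starting position to the final. In round $j$, the expected mean of the current winner drops by at most the amount just displayed. Since $\sum_jj^{-3/2}\le3$, the total drop is at most $3V_{\max}/\sqrt{2m}\le\lambda$. $\square$

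**Proof of Theorem 1:** Keep $\hat V_0=0$ and the definition of a draw from Figure 1. For $h\ge1$, compute $\hat V_h(s)$ by running the tournament on level-$h$ draws at $s$, and returning one further draw for the winner. Let $\mathcal A(s)$ be the winner at level $H$. All draws again lie in $[-V_{\max},V_{\max}]$.

*Efficiency.* By (5), each call makes at most $520kc\le(260/H)\,kC$ draws. The running time is therefore $O((260/H)^H(kC)^H)$. This is $O((kC)^H)$, because $\sup_{H\ge1}(260/H)^H$ is an absolute constant, which we have not tried to make small.

*Near-optimality.* Define $v_h$ and $q_h$ by (2) for the new procedure. The returned draw is fresh, so $v_h(s)=\mathbf E\,q_h(s,w)$, where $w$ is the winner. By Lemma 4,
$$\max_aq_h(s,a)-\lambda\;\le\; v_h(s)=\mathbf E\,q_h(s,w)\;\le\;\max_aq_h(s,a). \tag{6}$$
Hence, for $h\ge1$,
$$\|v_{h+1}-v_h\|\le\|q_{h+1}-q_h\|+\lambda\le\gamma\|v_h-v_{h-1}\|+\lambda .$$
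Starting from $\|v_1-v_0\|\le R_{\max}$, this gives
$$\|q_{H+1}-q_H\|\le\gamma\|v_H-v_{H-1}\|\le d:=\gamma^HR_{\max}+\frac{\gamma\lambda}{1-\gamma}.$$
By (6) at $h=H$, Lemma 3 applies to $v=v_H$ and $q=q_{H+1}$, with $\alpha=d+\lambda$ and $\beta=d$. Thus for every $s$,
$$0\le V^*(s)-V^{\mathcal A}(s)\le\frac{2d+\lambda}{1-\gamma}=2\gamma^HV_{\max}+\frac{(1+\gamma)\lambda}{(1-\gamma)^2}\le\frac{4\lambda}{(1-\gamma)^2}=\varepsilon.\qquad\square$$
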